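# Exact Poly-Time Query Algorithms for Extracting ReLU Networks of Any Constant Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the extraction of a ReLU network from black-box queries. Daniely and Granot solved this problem in polynomial time for three-layer networks in general position, provided that the first layer is no wider than the input and that the top of the network has non-zero partial derivatives. We remove the restrictions on depth and width.

At any constant depth, we show that every network in general position in which no layer after the first switches off entirely can be learned in polynomial time. The learning is exact with membership and equivalence queries. With membership queries alone, it is exact outside an $\epsilon$ fraction of any samplable distribution. For most networks of any constant depth and at least polylogarithmic widths, membership queries alone recover all the weights exactly. Finally, we show that "most" cannot be replaced by "all", even for perturbed three-layer networks.

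## 1 Introduction

A network that is offered as a service answers the queries of its users, while its owner usually wants its parameters to stay secret. Model extraction asks how much the answers give away.

For depth two the question is well understood. Milli et al. (2019) recover networks with linearly independent weight vectors, and Chen, Klivans and Meka (2021) learn every such network under the Gaussian distribution. The work closest to ours is Daniely and Granot (2023). They exactly reconstruct three-layer networks in general position under two structural assumptions: the first width $d_1$ is at most the dimension $d$, and the top two layers have non-zero partial derivatives. These hold for most networks with $d_1\le d$ and $d_2\ge 3.5d_1$. They leave deeper networks and weaker assumptions as open problems.

To our knowledge, no comparable guarantee has been proved for deeper ReLU networks. The attacks of Rolnick and Kording (2020), Carlini et al. (2020), Canales-Martínez et al. (2024) and Ito et al. (2026) succeed in experiments, but have no end-to-end proof of polynomial running time. Grillo and Montúfar (2026) prove identifiability on open sets of parameters, and Tang et al. (2026) recover deep networks with monomial activations. Random constant-depth networks can be approximated in time whose exponent grows with the accuracy (Daniely, Srebro and Vardi, 2023b).

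There are also barriers, under cryptographic assumptions. Worst-case constant-depth networks are hard to learn from queries under the Gaussian distribution (Chen et al., 2022). From random examples, even perturbed depth-three networks are hard (Daniely, Srebro and Vardi, 2023a).

We prove the following.

1. Networks of **any constant depth and any widths** are learnable in polynomial time from queries and counterexamples. We assume only general position and a consequence of the derivative assumption.
2. For **most networks of any constant depth**, membership queries alone recover the widths and all the weights exactly in polynomial time. The layers may expand or contract.
3. Under the assumptions of item 1, exact reconstruction from membership queries alone needs superpolynomially many queries at depth three once $d_1-d$ is unbounded. At depth four it needs exponentially many, even if $d_1=d$.

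Earlier algorithms peel off one layer at a time. We instead learn the rule by which the network passes from a linear region to its neighbors. Lattice reduction assigns coordinates to the regions, and in these coordinates the rule can be learned by linear algebra.

## 2 Results

Consider a network with $L\ge2$ hidden layers of widths $d_1,\dots,d_L$:
$$
h^0=x\in\mathbb R^d,\qquad g^l=W^lh^{l-1}+b^l,\qquad h^l=\phi(g^l),\qquad N(x)=\langle u,h^L\rangle, \tag{1}
$$
where $\phi$ is the ReLU. Three-layer networks are the case $L=2$. We put $d_0=d$. The learner knows $L$ and a bound $n\ge d+d_1+\dots+d_L$, but not the widths. As in Daniely and Granot (2023), a membership query returns $N(x)$ exactly, and real arithmetic is exact.

Our general position assumption, *$\delta$-genericity*, is defined in Section 3.2, and the learner is given $\delta$. It differs from the $\delta$-regularity of Daniely and Granot, but the same perturbation ensures it. Take any network with parameters bounded by $M\ge 2$, and add independent uniform noise from $[-2^{-d},2^{-d}]$ to each parameter. With probability $1-2^{-d}$, the result is $\delta$-generic with $\log(1/\delta)=O(d+\log(LM))$.

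We write $\mathrm{poly}$ for $(n^L+\log(1/\delta)+B)^{O(1)}$, with an absolute exponent. Here $B$ bounds the bit length of the rational points given to the algorithm.

### 2.1 Networks with Arbitrary Weights

Call the network *live* if, for every $x$, each of the layers $2,\dots,L$ has a neuron $j$ with $g_j(x)\ge0$.

For three layers this follows from the non-zero partial derivatives assumption, because the top of the network is locally constant wherever the whole second layer is negative. Liveness does not limit expressive power. One can add to each of these layers a neuron with positive incoming weights and bias, which the original neurons and the output ignore. The new network is live, and stays live under small perturbations.

An *equivalence query* submits a program. The reply is a rational point where the program differs from $N$, if there is one.

**Theorem 1.** *Let $N$ be a live $\delta$-generic network as in (1).*

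*(a) A deterministic algorithm, using membership queries and at most $n^{11L}+1$ equivalence queries, finds in $\mathrm{poly}$ time a program $H$ with $H(x)=N(x)$ for all $x\in\mathbb Q^d$.*

*(b) Let $\mathcal D$ be any distribution on $B$-bit rational points. Using membership queries and unlabeled samples from $\mathcal D$, an algorithm finds in time $(\mathrm{poly}/\epsilon)\log(2/\eta)$ a program $H$ that, with probability $1-\eta$, satisfies $\Pr_{x\sim\mathcal D}[H(x)\ne N(x)]\le\epsilon$.*

*In both cases $H$ runs in $\mathrm{poly}$ time and makes no queries.*

By continuity, the program in (a) determines $N$ everywhere. If $\mathcal D$ can be sampled efficiently, as a rounded Gaussian can, then (b) needs only membership queries.

### 2.2 Random Networks

The next theorem uses no counterexamples, and its output is the network itself.

**Theorem 2.** *For every $L\ge2$ there are a constant $C$ and a randomized membership-queries algorithm, running in time polynomial in $n$, with the following property. Suppose that $d\ge C\log n$ and $d_1,\dots,d_L\ge C\log^2n$. Draw all parameters independently, the weights from $\mathcal N(0,2/\text{fan-in})$ and the biases from $\mathcal N(0,1)$. Then with probability $1-o(1)$ as $n\to\infty$, the algorithm returns the exact widths and parameters of $N$, up to permuting the neurons of each layer and rescaling neurons by positive factors.*

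Permutations and rescalings do not change $N$, so no more can be recovered. The theorem follows from a deterministic criterion, Proposition 10.

### 2.3 A Lower Bound

**Theorem 3.** *Let $d$ be large and let $a$ divide $d$. There is a family of three-layer networks with $d_1=d+a$ and $d_2=2$ such that the following holds. Choose a member uniformly, and add uniform noise from $[-2^{-d},2^{-d}]$ to each parameter. The result is live, but any algorithm making $q$ membership queries reconstructs its function with probability at most $(q+1)(1+d/a)^{-a}$. The same bound holds for a family of four-layer networks with $d_1=d$ and $O(d)$ neurons.*

For three layers with $d_1\le d$, Daniely and Granot need no counterexamples. Theorem 3 shows that this feature cannot be kept for all wider or deeper networks. Some relaxation, such as those in Theorems 1 and 2, is necessary.

### 2.4 Novelty of the Reconstructions

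Like earlier attacks, we find changes of slope along segments by binary search. In a wide or deep network, the difficulty is to tell which neuron caused a change, in which layer it lies, and on which side it is active. The algorithm of Theorem 1 never answers these questions. The main new step, Lemma 7, shows that observations from all neurons can be pooled in one linear space, and that this space never predicts a false transition.

Several ingredients are borrowed.

- Expanding a network over its paths is standard (see Stock and Gribonval, 2023).
- Finding integer relations by lattice reduction goes back to Lenstra, Lenstra and Lovász (1982). Song, Zadik and Bruna (2021) used it to learn a single neuron.
- Lemma 8 uses Jennrich's diagonalization method (see Leurgans et al., 1993).
- Bounding mistakes by the dimension of a span is classical (see Helmbold et al., 1992). So is replacing equivalence queries by samples (Angluin, 1988).
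- Appendix B uses the local near-linearity of random networks, as do Bartlett et al. (2021). We prove the version we need.

## 3 Proofs

### 3.1 Notations and Terminology

Let $V$ be the set of hidden neurons. Neuron $j$ has input $g_j$ and bias $b_j$, and $w_{ji}$ is the weight from $i$ to $j$.

A *pattern* is a vector $\sigma\in\{0,1\}^V$, and $\sigma\oplus j$ is $\sigma$ with bit $j$ flipped. Let $|\sigma|_l$ be the number of ones in layer $l$, and put
$$\Delta(\sigma)=\prod_{l=2}^L|\sigma|_l .$$
A pattern is *live* if $\Delta(\sigma)\neq0$. The pattern at $x$ is given by $\sigma_j(x)=\mathbf 1[g_j(x)>0]$.

Replacing each $\phi(g_j)$ by $\sigma_jg_j$ in (1) gives affine functions $g_j^\sigma$ and $N^\sigma$. They agree with $g_j$ and $N$ wherever the pattern is $\sigma$. By induction on the layers, $\sigma(x)=\sigma$ if and only if $\mathbf 1[g_j^\sigma(x)>0]=\sigma_j$ for all $j$. So each pattern occupies a convex set.

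A *path* is a sequence $\pi=(j_l,\dots,j_L)$ with one neuron from each of the layers $l,\dots,L$, for some $1\le l\le L$. The number $P$ of paths satisfies $P+1\le\prod_l(d_l+1)\le n^L$. Put $\sigma^\pi=\prod_{j\in\pi}\sigma_j$ and
$$T(\sigma)=(\sigma^\pi)_\pi\in\{0,1\}^P .$$
A live pattern is determined by $T(\sigma)$, since $\sigma_j=1$ exactly when $\sigma^\pi=1$ for some $\pi$ starting at $j$.

Let $\omega_\pi$ be the product of the weights along $\pi$, including the output weight. For $\pi$ starting at $j$, let $\Lambda_\pi(x)=\omega_\pi g_j(x)$ if $j$ is in the first layer, and $\Lambda_\pi(x)=\omega_\pi b_j$ otherwise. Expanding (1) gives
$$
N^\sigma=\sum_\pi\sigma^\pi\Lambda_\pi . \tag{2}
$$
The values $\Lambda_\pi(0)=\omega_\pi b_j$ are distinct monomials in the parameters. Thus $N^\sigma(0)$ is a polynomial in the parameters whose coefficient vector is $T(\sigma)$. Also,
$$
N^{\sigma\oplus j}-N^\sigma=\pm\beta_j^\sigma\, g_j^\sigma,\qquad\text{where}\quad \beta^\sigma_j=\sum_{\pi\text{ starting at }j}\sigma^{\pi\setminus j}\,\omega_\pi . \tag{3}
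$$

### 3.2 General Position Assumption

Let $\theta$ be the vector of the at most $n^2$ parameters. Put $D=2L+2$ and $\kappa=(n^2+1)^D+2$.

**Definition.** Let $0<\delta\le1/3$. The network is *$\delta$-generic* if $\|\theta\|_\infty\le1/\delta$ and every non-zero integer polynomial $p$ of degree at most $D$ satisfies
$$|p(\theta)|\ge(\delta/\|p\|)^{D\kappa},$$
where $\|p\|$ is the largest absolute value of a coefficient.

**Lemma 4.** *If the parameters are independent with densities at most $\rho$, the network fails to be $\delta$-generic with probability at most $4D\rho\delta^2+\Pr[\|\theta\|_\infty>1/\delta]$.*

The proof is in Appendix A. The lemma gives the perturbation claim of Section 2. It also shows that almost every network is $\delta$-generic for some $\delta$.

From now on the network is $\delta$-generic. Since $D\kappa=n^{O(L)}$, clearing denominators gives the form we use.

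> **(G)** A non-zero rational polynomial $p$ of degree at most $D$ does not vanish at $\theta$. If its coefficients have $\mathrm{poly}$ bits, then $2^{-\mathrm{poly}}\le|p(\theta)|\le2^{\mathrm{poly}}$.

In particular, distinct live patterns have distinct values $N^\sigma(0)$, and $\beta_j^\sigma\ne0$ for live $\sigma$.

### 3.3 Linear Regions

#### 3.3.1 Tracing a segment

**Lemma 5.** *Let $x,y\in\mathbb Q^d$. No neuron vanishes at a rational point. The zeros of the neurons cut $[x,y]$ into at most $n^L$ intervals. At each cut exactly one neuron vanishes, and it changes sign. If the patterns $\sigma^0,\dots,\sigma^m$ of the intervals are live, then $N^{\sigma^0},\dots,N^{\sigma^m}$ can be found in $\mathrm{poly}$ time.*

*Proof.* For rational $x$, the value $g_j^\sigma(x)$ is a rational polynomial in $\theta$ in which $b_j$ has coefficient 1. By (G) it is non-zero, and the pattern is constant within distance $2^{-\mathrm{poly}}$ of $x$. So $d+1$ queries give $N^{\sigma(x)}$.

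Write $g_j^\sigma(x+s(y-x))=p_j+sq_j$, where $p_j\ne0$. Suppose that distinct neurons $i,j$ vanish at a point of the segment with pattern $\sigma$, and that $j$ is not in an earlier layer than $i$. Then $q_i\ne0$ and $p_jq_i-p_iq_j=0$. As a polynomial in $b_j$, the last expression has leading coefficient $q_i$, contradicting (G). So neurons vanish one at a time. Near its zero, a neuron is therefore affine with non-zero slope, and it changes sign. Layer $l$ cuts each interval left by the earlier layers into at most $d_l+1$ parts, which gives the count.

Every cut is at a point $s=-p_j/q_j$, for some $\sigma$ and $j$. By (G), each interval has length at least $2^{-\mathrm{poly}}$ in $s$. Bisect $[0,1]$ repeatedly until below this scale, keeping the subintervals whose endpoints have different affine functions. Live patterns have distinct affine functions and occupy convex sets, so we keep exactly the subintervals that contain a cut. There are at most $n^L$ of them at each level. ∎

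We call this *tracing* the segment. If two consecutive patterns are $\sigma$ and $\sigma\oplus j$, we *record* both *crossings* $(\sigma,j)$ and $(\sigma\oplus j,j)$. The algorithm holds only the two affine functions. It knows neither $\sigma$ nor $j$.

#### 3.3.2 Assigning coordinates to regions

**Lemma 6.** *Let $p_0,\dots,p_r$, with $r\le n^L$, be unknown polynomials of degree at most $D$ with coefficients in $\{0,\pm1\}$. Suppose $p_1,\dots,p_r$ are linearly independent. Given the values $c_i=p_i(\theta)$, one can decide in $\mathrm{poly}$ time whether $p_0\in\mathrm{span}(p_1,\dots,p_r)$, and if so find the coefficients.*

*Proof.* Put $A=2^{r+1}(r+1)!$ and let $Q$ be a large integer. By binary search, find integers $\tilde c_i$ within 1 of $Qc_i$. Consider the lattice of vectors $(a,\sum_ia_i\tilde c_i)$ with $a\in\mathbb Z^{r+1}$. The algorithm of Lenstra et al. (1982) finds in polynomial time a non-zero lattice vector at most $2^{r/2}$ times as long as the shortest.

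If $p_0$ is in the span, Cramer's rule gives a non-zero integer relation $\sum a_ip_i=0$ with $|a_i|\le r!$. Its lattice vector has length at most $2(r+1)!$. So the algorithm returns a vector of length at most $A$.

Conversely, a lattice vector of length at most $A$ has $|\sum a_ic_i|\le(r+2)A/Q$ and $\|\sum a_ip_i\|\le(r+1)A$. For a suitable $Q=2^{\mathrm{poly}}$, (G) forces $\sum a_ip_i=0$. If $a\neq 0$, independence gives $a_0\ne0$, and we read off the coefficients. ∎

Apply Lemma 6 successively to the values $N^\sigma(0)$ of the patterns seen so far. This selects patterns $\tau^1,\dots,\tau^r$ whose vectors $T(\tau^i)$ form a basis for the span of all the vectors $T(\sigma)$ seen. Let $E$ be the matrix with these columns. It is unknown, but injective.

If $T(\sigma)=Et$, we call $t\in\mathbb Q^r$ the *code* of $\sigma$. We know the codes of all patterns seen, and unseen patterns may have codes too. Every code has $\mathrm{poly}$ bits, by Cramer's rule. By (2), the code gives the affine function:
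$$N^\sigma=N[t]:=\sum_it_iN^{\tau^i}.$$

#### 3.3.3 Predicting neighboring regions

Define
$$
J_j(\sigma)=T(\sigma\oplus j)-T(\sigma),\qquad \Phi(v)=(1,v)\otimes v\otimes v,\qquad \Psi(\sigma,j)=T(\sigma)^{\otimes8}\otimes\Phi(J_j(\sigma)).
$$
The tensors $\Psi(\sigma,j)$ lie in a space of dimension at most $n^{11L}$. For a tensor $M$ of the same shape as $\Phi(v)$, let $M_0,M_1,\dots$ be its matrix slices along the first factor. Thus $\Phi(v)_0=vv^\top$, and $\Phi(v)_a=v_avv^\top$ for $a\ge1$.

Say that a function of $\sigma$ has *order* $e$ if it is a linear combination of monomials with at most $e$ variables from each layer. Orders add under multiplication. The entries of $T$ and of $J_j$ have order 1.

**Lemma 7.** *Let $\sigma$ be live.*

*(a) The vectors $J_j(\sigma)$, $j\in V$, are linearly independent.*

*(b) If $T(\sigma)^{\otimes8}\otimes M$ is in the span of the tensors $\Psi(\tau,i)$, over all patterns $\tau$ and neurons $i$, then $M\in\mathrm{span}\{\Phi(J_j(\sigma)):j\in V\}$.*

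*Proof.* For any pattern $\tau$ and any neuron $j$ in layer $l$, define the linear functional
$$
\lambda_j^\tau(v)=\Big(\prod_{m=2}^{l}|\tau|_m\Big)\sum_{\pi}\big(v_{j\pi}-\tau_jv_\pi\big).
$$
The sum is over the paths $\pi$ starting in layer $l+1$, and $j\pi$ is $\pi$ preceded by $j$. For $l=L$, the sum is replaced by $v_{(j)}$.

The sum vanishes at $v=J_i(\tau)$ for $i\ne j$, because flipping $i$ leaves $\tau_j$ unchanged. At $v=J_j(\tau)$ it equals $(1-2\tau_j)\prod_{m>l}|\tau|_m$. Hence
$$
\lambda_j^\tau(J_i(\tau))=\pm\Delta(\tau)\,\mathbf 1[i=j], \tag{4}
$$
which proves (a).

For (b), define the linear operator
$$
\mathcal A_\tau(M)=\Delta(\tau)^2M-\sum_{j\in V}(\lambda^\tau_j\otimes\lambda^\tau_j)(M_0)\;\Phi(J_j(\tau)).
$$
By (4), $\mathcal A_\tau(\Phi(J_i(\tau)))=0$ for all $\tau$ and $i$.

The coefficients of $\lambda_j^\tau$ have order 2, so the matrix entries of $\mathcal A_\tau$ have order $2+2+3=7$. Each entry of $\Delta(\tau)\mathcal A_\tau$ is therefore a combination of monomials with at most eight variables from each layer, and at least one from each of the layers $2,\dots,L$. The variables of such a monomial form a union of eight paths, repetitions allowed. Since $\tau_j^2=\tau_j$, the monomial is an entry of $T(\tau)^{\otimes8}$.

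It follows that there is a single linear map $\mathcal L$ such that
$$
\mathcal L\big(T(\tau)^{\otimes8}\otimes M\big)=\Delta(\tau)\mathcal A_\tau(M)\qquad\text{for all }\tau\text{ and }M .
$$
This map annihilates every $\Psi(\tau,i)$. Under the hypothesis of (b), we get $\Delta(\sigma)\mathcal A_\sigma(M)=0$. As $\Delta(\sigma)\ne0$, the definition of $\mathcal A_\sigma$ expresses $M$ as a combination of the $\Phi(J_j(\sigma))$. ∎

Let $\mathcal W$ be the span of the tensors $\Psi(\sigma,j)$ of the recorded crossings.

**Lemma 8.** *There is a $\mathrm{poly}$-time procedure NEIGHBORS, making no queries, with the following property. Given the code of a live pattern $\sigma$, it returns the codes of $\sigma\oplus j$ for $j$ in some set of neurons. This set contains every $j$ with $\Psi(\sigma,j)\in\mathcal W$.*

*Proof.* For each recorded crossing, from code $c$ to code $c'$, form $c^{\otimes8}\otimes\Phi(c'-c)$. Let $\mathcal W'$ be the span of these known tensors. Apply $E$ to every tensor factor, keeping the added coordinate 1 fixed. This is an injective linear map, and it takes $\mathcal W'$ onto $\mathcal W$.

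Given the code $t$ of $\sigma$, compute by linear algebra a basis of
$$\mathcal M=\{M: t^{\otimes8}\otimes M\in\mathcal W'\}.$$
Let $M$ be a basis element. By Lemma 7(b), its image under $E$ is $\sum_{j\in I}\mu_j\Phi(J_j(\sigma))$, for some set $I$ and non-zero $\mu_j$. In particular,
$$EM_0E^\top=\sum_{j\in I}\mu_jJ_j(\sigma)J_j(\sigma)^\top .$$
By Lemma 7(a), the column space of this matrix is spanned by the $J_j(\sigma)$ with $j\in I$. So these vectors have the form $Ev_j$, with independent $v_j$. Then $t+v_j$ is the code of $\sigma\oplus j$, and by injectivity $M=\sum_{j\in I}\mu_j\Phi(v_j)$.

It remains to find the $v_j$. They form a basis of the column space of $M_0$. With $M_0^+$ denoting the pseudoinverse,
$$M_aM_0^+v_j=(v_j)_a\,v_j\qquad(a=1,\dots,r).$$
Split the column space successively into eigenspaces of $M_1M_0^+,\dots,M_rM_0^+$. The resulting tuples of eigenvalues are exactly the vectors $v_j$. The eigenvalues are rational, and every intermediate space is spanned by some of the $v_j$, so this takes $\mathrm{poly}$ time. We return all the vectors $t+v_j$ obtained from all basis elements.

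Finally, suppose $\Psi(\sigma,j)\in\mathcal W$. This is a non-zero product tensor in the image of our injective map, so $J_j(\sigma)=Ev$ for some $v$, and $\Phi(v)\in\mathcal M$. The tensors $\Phi(J_i(\sigma))$ are independent, so $j$ belongs to the set $I$ of some basis element. ∎

### 3.4 Reconstruction of the Function – Proof of Theorem 1

The hypothesis walks from the origin to its input, predicting the regions on the way.

> **Algorithm 1: the program $H(x)$**
> 1. Let $t$ be the code of $\sigma(0)$, and let $s=0$.
> 2. Repeat at most $n^L$ times:
>    - For each $t'\in\mathrm{NEIGHBORS}(t)$, solve $(N[t']-N[t])(s'x)=0$ for $s'$. Keep $t'$ if the solution is unique and lies in $(s,1)$.
>    - If no $t'$ is kept, leave the loop. Otherwise replace $(t,s)$ by a pair $(t',s')$ with the smallest $s'$.
> 3. Return $N[t](x)$.

A wrong walk may call NEIGHBORS on an input not covered by Lemma 8. If the procedure fails or exceeds its time bound, we take its output to be empty. Thus $H$ always runs in $\mathrm{poly}$ time.

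**Lemma 9.** *Let $N$ be live and $x\in\mathbb Q^d$. If $\Psi(\sigma,j)\in\mathcal W$ for every crossing $(\sigma,j)$ on $[0,x]$, then $H(x)=N(x)$.*

*Proof.* Let the pattern at $sx$ be $\sigma^a$ for $s\in(s_a,s_{a+1})$, where $0=s_0<\dots<s_{m+1}=1$ are given by Lemma 5. These patterns are live. Suppose inductively that $t$ is the code of $\sigma^a$ and $s=s_a$.

By Lemma 8 and (3), each function $N[t']-N[t]$ is a non-zero multiple of some $g_j^{\sigma^a}$. None of these vanishes on $(s_a,s_{a+1})$. If $a=m$, the walk therefore stops and returns $N(x)$. If $a<m$, exactly one neuron vanishes at $s_{a+1}$. By assumption and Lemma 8, its flip is on the list. So the walk moves to the code of $\sigma^{a+1}$, with $s=s_{a+1}$. ∎

> **Algorithm 2: learning the function**
> 1. Find $N^{\sigma(0)}$. Start with no recorded crossings.
> 2. Compute the codes of the patterns seen, and build $H$.
> 3. Ask for a counterexample. If there is none, return $H$.
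> 4. Given a counterexample $x$, trace $[0,x]$, record its crossings, and go to step 2.

By Lemma 9, every counterexample increases $\dim\mathcal W$. So there are at most $n^{11L}$ counterexamples. Each round takes $\mathrm{poly}$ time by Lemmas 5, 6 and 8. This proves (a).

For (b), carry out step 3 by comparing $H$ with $N$ on $\lceil\epsilon^{-1}\ln((n^{11L}+1)/\eta)\rceil$ fresh samples. A hypothesis with error above $\epsilon$ passes with probability at most $\eta/(n^{11L}+1)$. A union bound over the rounds completes the proof. ∎

### 3.5 Reconstruction of the Weights – Proof of Theorem 2

Put $k=11L+1$. A family of rational segments *exposes* the network if both of the following hold.

- **(E1)** The pattern of every interval of every segment has more than $L$ ones in each of the layers $2,\dots,L$.
- **(E2)** For every set $S$ of at most $k$ neurons, there is a subcube of $\{0,1\}^V$ whose free coordinates include $S$, and all of whose edges occur as crossings on the segments.

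**Proposition 10.** *Given a non-empty exposing family of $\mathrm{poly}$ segments for a $\delta$-generic network, membership queries recover its widths and parameters, up to permutation and positive rescaling, in $\mathrm{poly}$ time.*

*Proof.* Trace all the segments, which is possible by (E1).

*Step 1: $\mathcal W$ contains every $\Psi(\sigma,j)$.* Let $f$ be a linear functional that vanishes on $\mathcal W$, and fix $j$. The function $p(\sigma)=f(\Psi(\sigma,j))$ has order 11, so it is a multilinear polynomial of degree at most $11L$. Suppose $p\ne0$. Let $S$ consist of $j$ and the variables of a monomial of highest degree. Restricting $p$ to the subcube given by (E2) preserves the coefficient of that monomial. But $(\sigma,j)$ is recorded for every $\sigma$ in the subcube, so $p$ vanishes there, a contradiction.

Hence NEIGHBORS returns the codes of all $|V|$ neighbors whenever it is given the code of a live pattern.

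*Step 2: naming the neurons.* Let $x^0$ be an endpoint of a segment, and let $\sigma^0=\sigma(x^0)$. By (E1), all patterns within Hamming distance $L$ of $\sigma^0$ are live, so no two of them share a code. Name the neurons by listing the neighbors of $\sigma^0$.

We find the code of $\sigma^0\oplus S$ for all $|S|\le L$, by induction on $|S|$. For distinct $i,j\in S$, this pattern is the unique common neighbor of $\sigma^0\oplus(S\setminus i)$ and $\sigma^0\oplus(S\setminus j)$ other than $\sigma^0\oplus(S\setminus\{i,j\})$.

By (2), the map $\tau\mapsto N^{\sigma^0\oplus\tau}$ is a multilinear polynomial of degree $L$, whose coefficients are affine functions of $x$. We know its values at all $\tau$ with at most $L$ ones. Möbius inversion gives all its coefficients.

*Step 3: finding $\sigma^0$.* The coefficient of $x_1$ in this polynomial is
$$
\sum_{\pi}\vartheta_\pi\prod_{j\in\pi}\big(\sigma_j^0+(1-2\sigma^0_j)\tau_j\big).
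$$
Here $\pi$ runs over the paths starting in layer 1, and the numbers $\vartheta_\pi=\partial\Lambda_\pi/\partial x_1$ are distinct monomials in $\theta$. Two neurons share a layer exactly when no term of degree $L$ contains both. This gives the partition into layers.

Fix a layer, and a set $S$ with one neuron from every other layer. Let $c_0$ be the coefficient of $\tau^S=\prod_{i\in S}\tau_i$. For $j$ in the fixed layer, let $c_j$ be the coefficient of $\tau^S\tau_j$. Up to a common sign,
$$c_j=(1-2\sigma_j^0)\vartheta_{S\cup j}\qquad\text{and}\qquad c_0=\sum_j\sigma^0_j\vartheta_{S\cup j}.$$
So $c_0=-\sum_j\sigma_j^0c_j$ as polynomials in $\theta$, and Lemma 6 finds the bits $\sigma_j^0$.

*Step 4: finding the weights.* Knowing $\sigma^0$, change variables from $\tau$ to $\sigma$. This yields (2) explicitly. Its monomials are exactly the paths, which gives the order of the layers, and its coefficients are the $\Lambda_\pi$.

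Let $\pi$ start at $j$. Then
$$
\frac{\Lambda_{i\pi}(0)}{\Lambda_\pi(0)}=\frac{w_{ji}b_i}{b_j},\qquad \frac{\Lambda_\pi}{\Lambda_\pi(0)}=\frac{g_j}{b_j}\ \ (j\text{ in layer }1),\qquad \Lambda_{(j)}(0)=u_jb_j\ \ (j\text{ in layer }L).
$$
From these we compute $g_j(x^0)/b_j$ layer by layer, using
$$\frac{g_j(x^0)}{b_j}=1+\sum_i\frac{w_{ji}b_i}{b_j}\,\sigma_i^0\,\frac{g_i(x^0)}{b_i}.$$
The bit $\sigma^0_j$ gives the sign of $g_j(x^0)$, and hence the sign of $b_j$. We can now replace every $b_j$ by $|b_j|$ in the three quantities above. Together with the biases $b_j/|b_j|$, they are the parameters of the network with each neuron $j$ rescaled by $1/|b_j|$. ∎

**Lemma 11.** *In the setting of Theorem 2, one can sample in polynomial time, without queries, a family of rational segments that exposes the network with probability $1-o(1)$.*

The proof is in Appendix B. By Lemma 4 with $\rho\le\sqrt n$, the random network is $(1/n)$-generic with probability $1-o(1)$. Proposition 10 and Lemma 11 now give Theorem 2. ∎

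## 4 Discussion and Social Impact

Constant depth and large width do not by themselves protect a network that answers queries exactly. Any constant-depth network can be padded to be live, and an exponentially small perturbation then makes it learnable. This is consistent with the hardness result of Chen et al. (2022), since the perturbed network leaks information about its hidden activations through the low-order digits of its answers.

That mechanism is also the main limitation of our results. The algorithms read polynomially many digits of each answer, and networks with short floating-point weights are not generic in our sense. The exponents are also large. Our results are therefore not a practical attack, although they give a reason to limit the precision of the outputs of a deployed model.

We do not know whether the running time can be polynomial in the depth, or whether the program in Theorem 1 can always be replaced by a small ReLU network.

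## References

- D. Angluin. Queries and concept learning. *Machine Learning*, 1988.
- P. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. *NeurIPS*, 2021.
- I. Canales-Martínez, J. Chávez-Saab, A. Hambitzer, F. Rodríguez-Henríquez, N. Satpute, A. Shamir. Polynomial time cryptanalytic extraction of neural network models. *EUROCRYPT*, 2024.
- N. Carlini, M. Jagielski, I. Mironov. Cryptanalytic extraction of neural network models. *CRYPTO*, 2020.
- S. Chen, A. Gollakota, A. Klivans, R. Meka. Hardness of noise-free learning for two-hidden-layer neural networks. *NeurIPS*, 2022.
- S. Chen, A. Klivans, R. Meka. Efficiently learning one hidden layer ReLU networks from queries. *NeurIPS*, 2021.
- A. Daniely, E. Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. *ICLR*, 2023. arXiv:2105.09673.
- A. Daniely, N. Srebro, G. Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. arXiv:2302.07426, 2023a.
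- A. Daniely, N. Srebro, G. Vardi. Most neural networks are almost learnable. arXiv:2305.16508, 2023b.
- M. Grillo, G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.
- D. Helmbold, R. Sloan, M. Warmuth. Learning integer lattices. *SIAM J. Comput.*, 1992.
- A. Ito, T. Miura, Y. Todo. End-to-end hard-label cryptanalytic model extraction using efficient sign recovery. arXiv:2609.21941, 2026.
- W. Kulpa. The Poincaré–Miranda theorem. *Amer. Math. Monthly*, 1997.
- A. Lenstra, H. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.*, 1982.
- S. Leurgans, R. Ross, R. Abel. A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.*, 1993.
- S. Milli, L. Schmidt, A. Dragan, M. Hardt. Model reconstruction from model explanations. *FAT\**, 2019.
- D. Rolnick, K. Kording. Reverse-engineering deep ReLU networks. *ICML*, 2020.
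- M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.
- P. Stock, R. Gribonval. An embedding of ReLU networks and an analysis of their identifiability. *Constr. Approx.*, 2023.
- J. Tang, Q. Chen, S. Ding, C. Fang. Beyond overparameterization: provable learning of input-convex multi-layer polynomial networks with active queries. arXiv:2610.04999, 2026.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Generic Networks

*Proof of Lemma 4.* We first show that, for a non-zero integer polynomial $p$ and $0<s\le1$,
$$\Pr\big[|p(\theta)|<s^{\deg p}\big]\le2\rho s\deg p .$$
This is clear for constants, and we use induction on the number of variables. Let $p$ have degree $e$ in the last variable, with leading coefficient $q$. Then $\deg q\le\deg p-e$. Except with probability $2\rho s\deg q$, we have $|q|\ge s^{\deg q}$. Given the other variables, the last one lies within $s$ of one of the $e$ complex roots with probability at most $2\rho se$. Outside these two events, $|p|\ge s^{\deg q+e}\ge s^{\deg p}$.

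There are at most $\kappa-2$ monomials of degree at most $D$. So at most $(3m)^{\kappa-2}$ of the polynomials in the definition have $\|p\|=m$. For these, take $s=(\delta/m)^\kappa$. The total failure probability is at most
$$\sum_{m\ge1}(3m)^{\kappa-2}\cdot2D\rho(\delta/m)^\kappa\le4D\rho\delta^2. \qquad∎$$

## B Random Networks Are Exposed

We prove Lemma 11. The plan is to show that any $k$ neurons have a common zero in one of polynomially many fixed cubes, and that the other neurons stay away from zero near some such point.

We choose constants depending on $L$ in this order: a small rational $\varepsilon$, a large $C_1$, and a large $C$. Let $K$ be a perfect square between $C_1\log n$ and $2C_1\log n$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $L$. Terms $o(1)$, and bounds called *polynomial* (in $n$), may depend on all the constants. "With high probability" means $1-o(1)$.

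We use the following standard facts. For the first three, see Vershynin (2018).

- **Bernstein's inequality.** For $t\le1$, an average of $m$ i.i.d. variables of subexponential norm $O(\nu)$ is within $t\nu$ of its mean, except with probability $2e^{-\Omega(t^2m)}$.
- **Gaussian matrices.** A standard Gaussian $m\times K$ matrix with $K\le m/4$ has norm at most $2\sqrt m$, except with probability $2e^{-\Omega(m)}$.
- **Dudley's inequality.** Let $Y\ni0$ lie in the ball of radius $\nu$ and have covering numbers $\mathrm{Cov}(s)$. Except with probability $n^{-2}$, a standard Gaussian vector $G$ satisfies $\sup_{y\in Y}|\langle G,y\rangle|=O\big(\int_0^\nu\sqrt{\log \mathrm{Cov}(s)}\,ds+\nu\sqrt{\log n}\big)$.
- **The Poincaré–Miranda theorem** (Kulpa, 1997). If $f:[-1,1]^k\to\mathbb R^k$ is continuous and $\pm f_j\ge1$ on each face $s_j=\pm1$, then the image of $f$ contains $[-1,1]^k$.
- **Counting regions.** A convex set of dimension $K$ is cut by $m$ hyperplanes into at most $(m+1)^K$ parts. So on a $K$-dimensional affine subspace the network has at most $n^{KL}$ linear regions, and each layer takes at most $n^{KL}$ sign vectors without zeros.

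### B.1 Near-linearity

First drop the biases and restrict the input to its first $K+1$ coordinates. Let $G^l=\sqrt{d_{l-1}/2}\,W^l$, a standard Gaussian matrix. For $y\in\mathbb R^K$ put
$$\bar h^0(y)=(1,y),\qquad z^l=G^l\bar h^{l-1},\qquad \bar h^l=\sqrt{2/d_l}\,\phi(z^l).$$
Let $F_l=\sqrt{2/d_l}\,\mathrm{diag}(\mathbf 1[z^l(0)>0])\,G^l$. Define the linear part $A_l$ and the remainder $r^l$ by
$$A_0y=(0,y),\qquad A_l=F_lA_{l-1},\qquad r^l(y)=\bar h^l(y)-\bar h^l(0)-A_ly.$$

**Claim.** *With high probability, for all $l<L$:*

1. *$\bar h^l$ is $3^l$-Lipschitz;*
2. *$\|\bar h^l(0)\|=1+o(1)$ and $\|A_l^\top A_l-I\|=o(1)$;*
3. *$\|r^l(y)\|=O(\varepsilon^{9/8})$ whenever $\|y\|\le\varepsilon$.*

*Proof.* The case $l=0$ is clear. Condition on the earlier layers, and assume the claim for $l-1$.

(1) The map $\bar h^{l-1}$ has at most $n^{KL}$ affine pieces, each of rank at most $K$. The norm of $G^l$ is at most $2\sqrt{d_l}$ on the ranges of all their linear parts, except with probability $2n^{KL}e^{-\Omega(d_l)}$. This is $o(1)$ for large $C$. So the Lipschitz constant grows by a factor of at most $2\sqrt2<3$.

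(2) For fixed $v$, the quantity $\|F_lv\|^2$ is the average of the i.i.d. variables $2\cdot\mathbf 1[z_i^l(0)>0]\langle G^l_i,v\rangle^2$. Their mean is $\|v\|^2$, by the symmetry $G_i^l\mapsto-G_i^l$. Apply Bernstein's inequality with $t=(\log n)^{-1/4}$. With high probability, $\|F_lv\|=(1+o(1))\|v\|$ simultaneously for any polynomial number of fixed vectors. Use this for $\bar h^{l-1}(0)$, and for the image under $A_{l-1}$ of a $1/4$-net of the unit sphere, of size $9^K$.

(3) Fix $y$ with $\|y\|\le\varepsilon$. Put $z=z^l(0)$ and $\zeta=z^l(y)-z$. Then
$$r^l(y)=F_lr^{l-1}(y)+\sqrt{2/d_l}\;e,\qquad e_i=\phi(z_i+\zeta_i)-\phi(z_i)-\mathbf 1[z_i>0]\zeta_i,$$
and $|e_i|\le|\zeta_i|\,\mathbf 1[|z_i|\le|\zeta_i|]$. The variables $z_i$ and $\zeta_i$ are centered Gaussians with standard deviations $1+o(1)$ and $O(\varepsilon)$. Therefore
$$\Pr[|z_i|\le|\zeta_i|]\le\Pr[|z_i|\le\sqrt\varepsilon]+\Pr[|\zeta_i|\ge\sqrt\varepsilon]=O(\sqrt\varepsilon).$$
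By Cauchy–Schwarz, $\mathbb E e_i^2=O(\varepsilon^{9/4})$. The $e_i^2$ are i.i.d. with subexponential norm $O(\varepsilon^2)$. So $\|e\|^2/d_l=O(\varepsilon^{9/4})$, except with probability $2e^{-\Omega(\sqrt\varepsilon d_l)}$. The term $F_lr^{l-1}(y)$ is bounded as in (2).

A union bound proves (3) on an $\varepsilon^2$-net of the ball, which has polynomial size $(3/\varepsilon)^K$. The bound extends to the whole ball because $r^l$ is $O(1)$-Lipschitz. ∎

### B.2 Any $k$ neurons have a common zero

Take a polar decomposition $A_{l-1}=U_l(A_{l-1}^\top A_{l-1})^{1/2}$, where $U_l$ has orthonormal columns. For a neuron $j$ in layer $l$, with row $G_j$, put $\xi_j=U_l^\top G_j$. Given the earlier layers, these are independent standard Gaussians in $\mathbb R^K$. So the $\xi_j$, $j\in V$, are i.i.d.

Let $v_j=\mathrm{sign}(\xi_j)/\sqrt K$. For large $C_1$, Gaussian concentration gives, with high probability and for all $i\ne j$,
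$$\|\xi_j\|\le2\sqrt K,\quad \langle\xi_j,v_j\rangle\ge\sqrt K/2,\quad|\langle\xi_j,v_i\rangle|=O(\sqrt{\log n}),\quad|z_j(0)|=O(\sqrt{\log n}).$$

We have
$$z_j(y)=z_j(0)+\langle A_{l-1}^\top G_j,y\rangle+\langle G_j,r^{l-1}(y)\rangle ,$$
and $\|A_{l-1}^\top G_j-\xi_j\|=o(\sqrt K)$ by the Claim. The set $\{r^{l-1}(y):\|y\|\le\varepsilon\}$ has radius $O(\varepsilon^{9/8})$ and covering numbers at most $(1+O(\varepsilon)/s)^K$. By Dudley's inequality, with high probability the last term is $O(\varepsilon^{9/8}\sqrt{K\log(1/\varepsilon)})$ for all $j$ and all $\|y\|\le\varepsilon$.

For a set $S$ of $k$ neurons and $s\in[-1,1]^S$, let $y_S(s)=\frac\varepsilon k\sum_{j\in S}s_jv_j$. On the face $s_j=\pm1$,
$$
\pm z_j(y_S(s))\ \ge\ \frac{\varepsilon\sqrt K}{2k}-O\big(\varepsilon^{9/8}\sqrt{K\log(1/\varepsilon)}\big)-O(\sqrt{\log n})-o(\sqrt K)\ \ge\ 1,
$$
if $\varepsilon$ is small, $C_1$ is large and $n$ is large.

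Now restore the biases. With high probability all parameters are at most $n$ in absolute value. The biases then change each $g_j$ by at most $n^{2L}$, at every input. Put $R=n^{2L+1}$ and
$$x_S(s)=R\cdot(1,y_S(s),0,\dots,0).$$
Without biases, $g_j(x_S(s))$ would equal $R\sqrt{2/d}\,z_j(y_S(s))$. So with them, $\pm g_j(x_S(s))\ge1$ on the face $s_j=\pm1$. By the Poincaré–Miranda theorem,
$$
\text{the image of }[-1,1]^k\text{ under }s\mapsto(g_j(x_S(s)))_{j\in S}\text{ contains }[-1,1]^k. \tag{5}
$$
Each $x_S$ belongs to a family $\mathcal X$ of rational affine maps, one for each choice of $k$ sign vectors. This family has polynomial size $2^{Kk}$ and does not depend on the network.

### B.3 Separating the other neurons

Let $0<\gamma<\alpha<1$ be deterministic numbers, fixed below. For $x\in\mathcal X$ and $|S|=k$, put
$$f(s)=(g_j(x(s)))_{j\in S},\qquad Z=\{s\in[-1,1]^k:\|f(s)\|_\infty\le\gamma\}.$$
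Let $Z'$ be the part of $Z$ where $|g_i(x(s))|\le\alpha$ for some $i\notin S$.

Fix the weights and reveal the biases one at a time, layer by layer. At a fixed input, each $g_j$ has conditional density at most $1/2$. Hence $\mathbb E\,\mathrm{vol}\,Z\le2^k\gamma^k$ and $\mathbb E\,\mathrm{vol}\,Z'\le2^kn\alpha\gamma^k$. By Markov's inequality, with high probability all pairs $(x,S)$ satisfy
$$\mathrm{vol}\,Z\le\Gamma\gamma^k,\qquad\mathrm{vol}\,Z'\le\Gamma\alpha\gamma^k,$$
for a polynomial $\Gamma\ge1$ that does not depend on $\alpha$ or $\gamma$. Enlarge $\Gamma$ so that it also bounds $|\det f'|$ and the Lipschitz constants of all the $g_i\circ x$, whenever the parameters are bounded by $n$. Set $\alpha=1/(2\Gamma^2)$.

Fix $S$ and take $x=x_S$. If $|\det f'|\le\alpha$ held almost everywhere on $Z\setminus Z'$, then (5) would give
$$(2\gamma)^k\le\mathrm{vol}\,f(Z)\le\int_Z|\det f'|\le2\Gamma^2\alpha\gamma^k=\gamma^k,$$
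which is false. So there is $s^*\in Z\setminus Z'$ with $|\det f'(s^*)|>\alpha$. We may choose it so that no coordinate of $f(s^*)$ is zero.

On the ball $\mathcal B$ of radius $\alpha/\Gamma$ around $s^*$, the neurons outside $S$ keep their signs. These signs define a subcube with free coordinates $S$. On $\mathcal B$ we can write
$$f(s)=\ell(s)+U\phi(f(s)),$$
where $\ell$ is affine, $U$ is strictly triangular in the order of the layers, and both have polynomially bounded coefficients. Differentiating gives $\det\ell'=\det f'(s^*)$. Therefore the map
$$\chi(q)=\ell^{-1}(q-U\phi(q))$$
is $\Gamma'$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_2$, for a polynomial $\Gamma'\ge1$ that does not depend on $\gamma$. We have $\chi(f(s^*))=s^*$. Since a triangular system has a unique solution, we also have $f(\chi(q))=q$ whenever $\chi(q)\in\mathcal B$.

Set $\gamma=\alpha/(4\Gamma\Gamma')$ and $\gamma'=\gamma/(4\Gamma\Gamma')$. Then $\chi$ maps $[-\gamma,\gamma]^k$ to within $\alpha/(2\Gamma)$ of $s^*$.

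Consider an edge of the subcube, in direction $j$. Define $q^+$ and $q^-$ by $q_j^\pm=\pm\gamma'$, and let every other coordinate be $\gamma$ or $-\gamma$, as the edge prescribes. Take any segment whose endpoints are within $\gamma'/(2\Gamma)$ of $\chi(q^+)$ and $\chi(q^-)$. It stays within $3\gamma/(4\Gamma)$ of $\chi(q^+)$. So it lies in $\mathcal B$, and every neuron other than $j$ keeps its sign along it. Neuron $j$ has opposite signs at the two endpoints. Thus the image of the segment under $x_S$ crosses the chosen edge.

### B.4 The family of segments

Choose $x\in\mathcal X$ uniformly, choose $s,s'$ uniformly from $2^{-n}\mathbb Z^k\cap[-2,2]^k$, and take the segment $[x(s),x(s')]$. By Section B.3, each required edge is crossed with inverse polynomial probability. There are polynomially many required edges, so polynomially many independent segments satisfy (E2) with high probability.

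For (E1) we use the symmetry argument of Daniely and Granot (2023). All the segments lie in one fixed $K$-dimensional affine subspace. On it, layer $l$ takes at most $n^{KL}$ sign vectors without zeros. Multiply the incoming weights and bias of each neuron of this layer by an independent random sign. This preserves the distribution of the network, and makes each of these sign vectors uniform. So the probability that one of them has at most $L$ positive entries is at most $n^{KL}\,n^L\,2^{-d_l}=o(1)$. This proves Lemma 11. ∎

## C Proof of the Lower Bound

We prove Theorem 3 by hiding a small bump at one of many points.

Split the coordinates into $a$ blocks of size $d/a$. For each block, the first layer has the affine inputs $x_i$, for $i$ in the block, and $1-\sum_{i\text{ in the block}}x_i$. This gives $d+a$ functions $\lambda$, and those of each block sum to 1.

Let $Z$ be the set of $z\in\{0,1\}^d$ with at most one 1 in each block. Then $|Z|=(1+d/a)^a$. At $z\in Z$, one function of each block equals 1 and the others vanish. Define
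$$F_z(x)=\sum_\lambda(2-\lambda(z))\,\phi(\lambda(x))-a .$$
Then $F_z(z)=0$. In each block, $\sum\phi(\lambda)-1=\sum\phi(-\lambda)$, so
$$F_z(x)\ge\sum_{\lambda:\,\lambda(z)=0}|\lambda(x)|\ge\tfrac12\|x-z\|_1 .$$

The network $N_z$ has two neurons in the second layer, both with output weight 1. The first has all its weights and its bias equal to 1, and keeps the network live after the perturbation. The second has input $g_z=\frac14-2F_z$. The partial derivatives of the top two layers lie in $\{1,-1,-3\}$, so even the derivative assumption of Daniely and Granot holds, and it survives the perturbation.

Fix the noise. It changes $g_z(x)$ by at most $2^{-d}d^{O(1)}(1+\|x\|_1)$. For large $d$, this is at most $\frac18(1+\|x-z\|_1)$. So the perturbed $g_z$ is positive at $z$, and negative outside
$$\mathcal B_z=\{x:\|x-z\|_1<1/2\}.$$
These sets are pairwise disjoint. Let $N_*$ be the perturbed network with the neuron $g_z$ deleted. It does not depend on $z$. The perturbed $N_z$ agrees with $N_*$ outside $\mathcal B_z$, and differs from it at $z$. In particular, the functions $N_z$ are distinct.

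Fix also the random choices of the algorithm, and run it on $N_*$ for at most $q$ queries. It visits at most $q$ of the sets $\mathcal B_z$. For every other $z$, its run on $N_z$ is identical to this run, and the common output is correct for at most one such $z$. The success probability is therefore at most $(q+1)/|Z|$.

For four layers, put the layer $x\mapsto\phi(x)$ in front. After the perturbation, this layer still maps onto $\mathbb R^d_+\supseteq Z$, and it does not depend on $z$. Add to the next layer one neuron with all its weights and its bias equal to 1. Give it weight 1 into the always-active neuron above, and weight 0 into $g_z$. The network is live, the same estimates hold, and the argument applies to the preimages of the sets $\mathcal B_z$. ∎
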